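# A Sharp Geometric Uncertainty Principle for Tangent Space Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Points are sampled at uniform density from a closed manifold in $\mathbb R^D$ and corrupted by Gaussian noise of known variance $\sigma^2$. The manifold has fixed dimension, reach at least $\tau$ and diameter $O(\tau)$, and no bound is placed on its volume. We show that, as $D\to\infty$, worst-case tangent space recovery has a sharp threshold in the ratio $s=\sigma\sqrt D/\tau$. The critical value $s_D$ is defined by an extremal problem for sphere packings. For $s\le s_D-\varepsilon$, a density of order $D^4$ allows an exhaustive search to recover all tangent spaces to any fixed accuracy. For $s\ge s_D+\varepsilon$, there are two connected, nearly flat manifolds of diameter $O_\varepsilon(\tau)$ that cannot be distinguished without exponential density, although their tangent spaces at a common point have a principal angle of $\pi/2$. We prove that $1.514<s_D<1.838$ for large $D$, and that $s_D\to\sqrt{27/8}$ if the classical lower bound for spherical codes has the correct exponent. For fixed $s\le1.514$, ordinary local PCA about a known point of the manifold succeeds at bounded density.

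*Keywords:* tangent space, reach, high-dimensional noise, minimax lower bound, sphere packing.

## 1. Introduction and Overview of the Main Results

### 1.1 The Limits of Tangent Space Recovery: Motivation and Goals

Gaussian noise in $\mathbb R^D$ moves each sample by about $\sigma\sqrt D$. When this length approaches the scale on which a manifold bends, the neighborhood of a point becomes hard to recognize. Kaslovsky and Meyer [11] bounded the error of local principal component analysis (PCA) on a noisy quadratic patch, and derived a *geometric uncertainty principle* from the requirement that their bound be finite at some scale. They interpreted it as saying that the manifold must be less curved than the ball on which the noise concentrates. They also argued that the restriction belongs to the problem itself, since it resembles a condition of Niyogi, Smale and Weinberger [15] for recovering homology under normal noise. That condition is roughly $\sigma\sqrt{D-d}<0.0067\,\tau$, where $\tau$ is the reach.

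Both conditions come from the analysis of particular algorithms. Our goal is to decide whether a principle of this form constrains *every* estimator, and to find how far its constant can be raised. As in [11], the resource is the sampling density. We work with a whole manifold, so that neighborhoods must be found from the noisy data.

Conditions of the form $\sigma\sqrt D\le c\tau$, with small or unspecified $c$, persist in later work. They appear in the analysis of local averaging by Shen et al. [18] and in the manifold fitting algorithm of Fefferman, Ivanov, Lassas and Narayanan [6], where $D$ may be replaced by a power of the volume. The same authors treat arbitrarily large noise under an exposedness assumption, with a sample size superpolynomial in the volume [7]. The lower bounds of Genovese et al. [9] concern rates in a fixed dimension and do not identify a critical noise level.

The closest thresholds concern Gaussian mixtures. Regev and Vijayaraghavan [16] found the order of the separation needed to learn a mixture from polynomially many samples. Romanov, Bendory and Ordentlich [17] found an exact transition at channel capacity, for *random* centers and *average* error. They suggested that decodability may govern learning more generally. Our result confirms a version of this idea for worst-case manifolds and for the error at every point.

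### 1.2 Overview of the Results

Let $s=\sigma\sqrt D/\tau$, and let $\rho$ be the number of samples per unit volume. Section 2 defines a number $s_D$: the largest noise radius at which a center of an arbitrary packing of unit balls remains recognizable.

**Informal Main Result.** *If $s\le s_D-\varepsilon$, then $\rho\tau^d=O(D^4)$ suffices to recover the tangent spaces. If $s\ge s_D+\varepsilon$, then $\rho\tau^d=e^{\Omega(D)}$ is necessary in the worst case.*

**Sharp Uncertainty Principle.** *Up to an arbitrarily small margin, worst-case recovery at subexponential density is possible exactly when*
$$\frac{\sigma\sqrt D}{\tau}<s_D,\qquad\text{where}\qquad 2^{0.599}-o(1)\le s_D\le\sqrt{27/8}+o(1).$$

Thus an uncertainty principle does hold, but the noise radius may exceed the reach by more than half. The obstruction is also not curvature. In our examples, exponentially many nearly flat sheets surround the point of interest, and their noise conceals the sheet through that point.

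The matching upper bound must learn exponentially many sheets from polynomially many samples per sheet, without a mistake on any of them. We construct an estimate that no modification improves significantly, and then show that any defect would permit such an improvement.

Section 2 sets out the model, and Section 3 states the theorems. Section 4 describes the estimator, and Section 5 discusses the scope of the results. The technical proofs are in the appendices.

## 2. Mathematical Preliminaries

### 2.1 Geometric Data Model

We rescale so that $\tau=1$, and fix $d\ge1$. Let $\mathfrak M(R)$ be the class of smooth compact $d$-dimensional submanifolds of $\mathbb R^D$ that have no boundary, have reach at least $1$, and lie in $B(0,R)$. Write $\mu$ for the volume measure of a manifold $\mathcal M$, and $P_x$ for the orthogonal projector onto $T_x\mathcal M$.

The clean points form a Poisson process of intensity $\rho\mu$. Each is observed after adding an independent copy of
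$$Z=sg/\sqrt D,\qquad g\sim\mathcal N(0,I_D).$$
The density of $Z$ is $\varphi_s$. Estimators know $d,R,\rho,s$ and may be randomized. Constants $C$ may depend on the fixed parameters, but never on $D$ or $\mathcal M$. The same uniformity applies to $o(\cdot)$ as $D\to\infty$.

Federer's criterion [5, Theorem 4.18] says that the reach is at least $1$ if and only if
$$|(I-P_x)(x'-x)|\le|x'-x|^2/2\qquad(x,x'\in\mathcal M).\tag{2.1}$$
In that case the second fundamental form has norm at most $1$ [14], and points at distance $r<2$ have geodesic distance at most $2\arcsin(r/2)$ [2]. The Gauss equation and Bishop's inequality bound the volume of a geodesic ball of radius $r\le4$ by $Cr^d$. Together with [14, Lemma 5.3], this gives $K=K(d)$ such that
$$K^{-1}r^d\le\mu(B(x,r))\le Kr^d\qquad(x\in\mathcal M,\ 0<r<2).\tag{2.2}$$

Let $\mathcal Q$ be a maximal $1/D$-separated subset of $\mathcal M$. By these volume bounds, each point of $\mathcal M$ has at most $CD^d$ points of $\mathcal Q$ at distance less than $2$. Greedy coloring then shows that
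$$\mathcal Q\text{ is a union of at most }CD^d\text{ sets, each of them 2-separated.}\tag{2.3}$$

### 2.2 Packings and the Critical Ratio

A *packing* is a finite set $\mathcal C\subset\mathbb R^D\setminus\{0\}$ such that $\mathcal C\cup\{0\}$ is $2$-separated. For any finite set $\mathcal C$, put
$$\Theta_s(\mathcal C)=\sum_{c\in\mathcal C}\vartheta_c,\qquad \vartheta_c=\frac{\varphi_s(Z-c)}{\varphi_s(Z)}=e^{\beta\langle g,c\rangle-\beta^2|c|^2/2},\qquad\beta=\frac{\sqrt D}{s}.$$
The event $\Theta_s\le1$ says that a noisy copy of the origin is at least as likely to have come from the origin as from all other centers together. The *critical ratio* is
$$s_D=\sup\big\{s>0:\ \mathbb P[\Theta_s(\mathcal C)\le1]\ge\tfrac12\text{ for every packing }\mathcal C\big\}.\tag{2.4}$$
By Lemma A.1, the condition in (2.4) holds for every $s<s_D$.

Let $A(D,\theta)$ be the largest number of unit vectors in $\mathbb R^D$ with pairwise angles at least $\theta$. For fixed $\theta\in(0,\pi/3]$,
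$$\frac1{\sin\theta}-o(1)\le A(D,\theta)^{1/D}\le\frac{2^{-0.599}}{\sin(\theta/2)}+o(1).\tag{2.5}$$
The lower bound is due to Chabauty, Shannon and Wyner, and the upper bound to Kabatiansky and Levenshtein [10]; see [3, Chapters 1 and 9]. We write $\Delta_D$ for the optimal sphere packing density.

## 3. Main Results

### 3.1 The Threshold for Recovery

**Theorem 1 (Main Result).** *Fix $d\ge1$ and $0<\varepsilon<1/10$.*

*(a) For every $R\ge1$ and $0<h\le1/4$ there is $C$ such that the following holds for large $D$. If $s\le s_D-\varepsilon$ and $\rho\ge CD^4$, an estimator returns a finite set $\widehat S$ and projectors $\widehat P_x$, $x\in\mathbb R^D$, such that for every $\mathcal M\in\mathfrak M(R)$,*
$$\operatorname{dist}_{\rm Haus}(\widehat S,\mathcal M)\le h\qquad\text{and}\qquad\sup_{x\in\mathcal M}\|P_x-\widehat P_x\|_F\le12\sqrt{dh}$$
*with probability at least $1-2^{-D}$.*

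*(b) For every $\kappa>0$ there are $R,\gamma>0$ such that, for large $D$, the class $\mathfrak M(R)$ contains two tori $\mathcal M_0,\mathcal M_1$ with the following properties.*

- *Their second fundamental forms have norm at most $\kappa$.*
- *Both contain $0$, and their tangent spaces there have a principal angle of $\pi/2$.*
- *For all $s\ge s_D+\varepsilon$ and $\rho>0$, the two laws of the data are within $\sqrt\rho\,e^{-\gamma D}$ in total variation.*

*Hence, if $s\ge s_D+\varepsilon$ and $\rho\le e^{\gamma D}$, every estimator of the tangent projector at $0$ has Frobenius error at least $1/\sqrt2$ with probability at least $\frac12-o(1)$ on one of the two manifolds.*

*Proof.* The manifolds in (b) are constructed in Appendix B. Their projectors at $0$ are at least $\sqrt2$ apart, so the last claim follows from the two-point testing bound.

The Hausdorff bound in (a) is proved in Appendix C. Given that bound, put $r=\sqrt h$. Let $\widehat P_x$ be a rank-$d$ projector $\Pi$ minimizing the maximum of $|(I-\Pi)(c-x)|$ over $c\in\widehat S\cap B(x,r)$. For $x\in\mathcal M$, (2.1) shows that the choice $\Pi=P_x$ gives at most $h+(r+h)^2/2\le3h$.

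For a unit vector $v\in T_x\mathcal M$, the point $\exp_x(rv/2)$ is within $h/8$ of $x+rv/2$. It is also within $h$ of a point of $\widehat S$, which lies in $B(x,r)$. Therefore $|(I-\widehat P_x)v|\le\frac{33}4\sqrt h$. We conclude with the identity $\|P_x-\widehat P_x\|_F=\sqrt2\,\|(I-\widehat P_x)P_x\|_F$. ∎

### 3.2 The Constant in the Uncertainty Principle

**Theorem 2.** *The critical ratio has the following properties.*

1. $2^{0.599}\le\liminf s_D\le\limsup s_D\le\sqrt{27/8}$.
2. $s_D\le(1+o(1))\,\Delta_D^{-1/D}$.
3. *If $A(D,\theta)^{1/D}\to1/\sin\theta$ for every $\theta\in(0,\pi/3]$, then $s_D\to\sqrt{27/8}$.*

The proof is in Appendix A. Parts 2 and 3 explain the gap in part 1. An impossibility result like Theorem 1(b) at a fixed ratio below $\sqrt{27/8}$ would give spherical codes exponentially larger than the classical ones, in infinitely many dimensions. Conversely, a recovery guarantee like Theorem 1(a) at ratio $1.521$ would give $\limsup\Delta_D^{1/D}\le1/1.521$. The best bound known to us is only slightly below $\sqrt{e/2\pi}\approx1/1.5203$ [21].

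### 3.3 Local PCA Beyond the Reach

Over most of the admissible range, the method studied in [11] already works when applied in an ambient ball.

**Theorem 3.** *Fix $d\ge1$, $0<s<2^{0.599}$ and $h>0$. There are $r,\rho_0>0$ such that the following holds for each fixed $\rho\ge\rho_0$ and all large $D$. For every closed $d$-manifold of reach at least $1$ and every given point $x_0$ on it, centered PCA of the observations in $B(x_0,\sqrt{s^2+r^2})$ satisfies $\|P_{x_0}-\widehat P\|_F\le h$ with probability at least $1-h$.*

The proof is in Appendix D.

## 4. An Estimator That Reaches the Threshold

By adding noise, we may assume that $s=s_D-\varepsilon$. The positive constants $a,\gamma,\lambda,\eta$ used below are fixed in Appendix C.

### 4.1 Splitting the Noise

We use the standard Gaussian splitting device, also called data fission [12]. Put $s_1=s_D-\varepsilon/2$ and $\omega^2=s_1^2/s^2-1$. For each observation $X+Z$, draw an independent copy $Z'$ of $Z$ and form
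$$Y=X+Z+\omega Z',\qquad Y'=X+Z-Z'/\omega.$$
Given $X$, these are independent Gaussian observations, with noise ratios $s_1$ and $s_2=s\sqrt{1+\omega^{-2}}\le C$. We also attach an independent uniform mark $U\in[0,1]$. We will decode $Y$ and use $Y'$ to score the answer. In this section and in Appendix C, $\varphi$ means $\varphi_{s_1}$.

### 4.2 Decoding and Scoring

Let $G\subset B(0,R)$ be an $a/10$-net of that ball, with $|G|\le(30R/a)^D$. Each $S\subset G$ defines a decoder $o_S(y,u)$. Let $c$ be the point of $S$ nearest to $y$, with ties broken by a fixed order on $G$. The decoder outputs $c$ if
$$|y|\le R+4\qquad\text{and}\qquad\sum_{c'\in S,\ |c'-c|>1/8}\varphi(y-c')\le u\,e^{-\gamma D}\varphi(y-c).\tag{4.1}$$
Otherwise, or if $S$ is empty, it abstains.

The score $f_S(y,y',u)$ is $0$ on abstention. On output $c$, it is $1-8(|y'-c|^2-s_2^2)$, clipped to $[-1,1]$.

**Algorithm 1.** Let $T$ be the least integer with $T\ge D$ and $2^T\ge(1+K)|G|$. Put $m=T+2$ and $\zeta=\eta/(7m)$.

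1. Assign the observations independently and uniformly to $m$ batches. Set $S_0=\emptyset$.
2. For $k=1,\dots,m$, let $S_k$ maximize over $S\subset G$ the quantity
$$\widehat H_k(S)=\frac m\rho\sum_{\text{batch }k}\Big(f_S-f_{S_{k-1}}-6k\zeta\,\mathbf 1\{o_S\ne o_{S_{k-1}}\}\Big)-\lambda(|S|-|S_{k-1}|)-6k\zeta\,|S\triangle S_{k-1}|.$$
3. Return $\widehat S=S_m$.

The cost of changing the estimate rises in each round, and this forces the size of the changes to halve. The output is an approximate optimum in the sense of Ekeland's variational principle [4]. The use of fresh batches and increasing penalties follows the iterative localization method of stochastic optimization [8].

## 5. Discussion and Conclusion

### 5.1 Relation to Earlier Results

The analysis in [11] treats one quadratic patch whose points are selected before the noise is added. Theorem 1(b) makes no claim about that model. It concerns the task of isolating the patch from the rest of the manifold. The examples have exponential volume, so they are consistent with the volume-dependent guarantees of [6, 7].

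If disconnected manifolds are allowed, the same threshold governs homology. For small $h$, the set $\widehat S$ determines the homotopy type of $\mathcal M$ [1]. In the other direction, use the notation of Appendix B and let $\mathbb S\subset E$ be a unit $d$-sphere. The computation in B.3 shows that $\bigcup_{c\in\mathcal C_0}(\mathbb S+c)$ cannot be distinguished, at subexponential density, from the same manifold with the component $\mathbb S$ added. This makes precise the analogy drawn in [11] with the homology condition of [15].

### 5.2 Algorithmic Considerations

Algorithm 1 searches over all subsets of an exponentially large net, so it establishes only a statistical limit. We do not know whether an efficient method reaches $s_D$. We do not claim that the power $D^4$ is optimal, and we have not proved unconditionally that $s_D$ converges.

## Appendix A. Estimates for Packings

### A.1 Changing the Noise Level

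A small change in $s$ turns a constant probability into an exponential bound. The argument is in the spirit of Tillich and Zémor [19].

**Lemma A.1.** *Let $\mathcal C$ be a finite set of vectors of norm at least $1$. Let $t>1$, $b>0$ and $\beta=\sqrt D/s$. Then $\Theta_{s/t}\le\Theta_s^{\,t}$ as functions of $g$, and*
$$\mathbb P[\Theta_s\le b]\cdot\mathbb P\big[\Theta_{s/t}>b^te^{-(t-1)\beta^2/4}\big]\le e^{-(t-1)^2\beta^2/64}.$$

*Proof.* If $|v|\le(t-1)\beta/4$ and $|c|\ge1$, then
$$t\beta\langle g+v,c\rangle-\tfrac12t^2\beta^2|c|^2\le t\big(\beta\langle g,c\rangle-\tfrac12\beta^2|c|^2\big)-\tfrac14(t-1)\beta^2.$$
Since $\sum\vartheta_c^t\le(\sum\vartheta_c)^t$, we obtain $\Theta_{s/t}(g+v)\le e^{-(t-1)\beta^2/4}\Theta_s(g)^t$. The two events are therefore at distance at least $(t-1)\beta/4$. For sets at distance $u$, the product of their standard Gaussian measures is at most $e^{-u^2/4}$ [13]. ∎

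### A.2 A Truncated First Moment

Let $1\le w\le2$, $0<\xi\le1$ and $z=|c|^2/(4s^2)$. The indicator of the event $\mathcal G_\xi=\{|g|^2\le(1+\xi)D\}$ is at most $\exp\{\frac{w-1}2((1+\xi)D-|g|^2)\}$. Completing the square gives
$$\mathbb E[\vartheta_c^{w/2};\mathcal G_\xi]\le\big(w^{-1}e^{w(1-z)-1+\xi}\big)^{D/2}.\tag{A.1}$$
For $w=2$, the left side equals $\mathbb P[\,|c+Z|^2\le(1+\xi)s^2\,]$.

A $2$-separated set has at most $(r+1)^D$ points in $B(0,r)$. Hence, for any packing and any $s\le2$,
$$\sum_{|c|>16}\mathbb E[\vartheta_c;\mathcal G_\xi]\le\sum_{j\ge16}\big((j+2)e^{1-j^2/16}\big)^D\le e^{-D}.\tag{A.2}$$

**Lemma A.2.** *Fix $0<s\le2$. Let $\alpha$ be continuous on $[2,\infty)$, with $\limsup A(D,2\arcsin(1/r))^{1/D}\le\alpha(r)$. Suppose that a continuous function $w:[2,16]\to[1,2]$ satisfies*
$$\alpha(r)^2\,w(r)^{-1}e^{w(r)(1-z)-1}<1,\qquad z=r^2/(4s^2).\tag{A.3}$$
*Set $w(r)=2$ for $r>16$. Then there are $\xi,\gamma>0$ such that, for large $D$, every packing satisfies*
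$$\sum_{c\in\mathcal C}\mathbb E[\vartheta_c^{w(|c|)/2};\mathcal G_\xi]\le e^{-\gamma D}.$$
*In particular, $s_D\ge s$ for large $D$.*

*Proof.* Vectors at angle $\theta$ satisfy $|c-c'|^2=(|c|-|c'|)^2+4|c||c'|\sin^2(\theta/2)$. So a packing has at most $(\alpha(r')+o(1))^D$ points with $r\le|c|\le r+\delta$, where $r'=(r+\delta)/\sqrt{1-\delta^2/4}$.

Divide $[2,16]$ into intervals of length at most $\delta$. By compactness and (A.3), for small $\delta$ and $\xi$ the bound (A.1) makes the contribution of each interval exponentially small. The remaining points are covered by (A.2).

For the last claim, use $\mathbf 1\{\Theta_s>1\}\le\sum\min(1,\vartheta_c)\le\sum\vartheta_c^{w(|c|)/2}$ and $\mathbb P[\mathcal G_\xi]\to1$. ∎

### A.3 Proof of Theorem 2

*Part 1, lower bound.* By (2.5) we may take $\alpha(r)=2^{-0.599}r$. With $w=2$, the left side of (A.3) is
$$(2^{-0.599}s)^2\cdot2ze^{1-2z}\le(2^{-0.599}s)^2.\tag{A.4}$$
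This is less than $1$ when $s<2^{0.599}$.

*Part 1, upper bound.* Let $\mathcal C$ be a maximal $2$-separated subset of the sphere of radius $\sqrt6$. Every point of that sphere is within $2$ of $\mathcal C$, so some $c\in\mathcal C$ has $\langle Z,c\rangle\ge4|Z|/\sqrt6$. If $|Z|>\sqrt{27/8}$, this exceeds $3=|c|^2/2$, and then $\vartheta_c>1$. Since $|Z|\to s$ in probability, the bound follows.

*Part 2.* Take a periodic packing of unit balls with density at least $\Delta_D/2$. Some Voronoi cell has volume at most that of a ball of radius $(2/\Delta_D)^{1/D}$. Move the corresponding center to $0$, and let $\mathcal C$ be the finitely many neighbors that define the cell. The event $\Theta_s\le1$ forces $Z$ into the cell. A centered ball has the largest Gaussian measure among sets of its volume. So, for $s<s_D$, the median of $|Z|$ is at most $(2/\Delta_D)^{1/D}$. This median is $(1+o(1))s$.

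*Part 3.* We may now take $\alpha(r)^2=r^4/(4(r^2-1))$. Let $2\le s^2<27/8$.

Where $z\le1/2$, choose $w=1/(1-z)$. Then (A.3) reads $\alpha(r)^2(1-z)<1$, which is equivalent to $s<r^3/(2(r^2-2))$. The right side has minimum $\sqrt{27/8}$, attained at $r^2=6$.

Where $z\ge1/2$, we have $r^2\ge2s^2$, and we choose $w=2$. The left side of (A.3) is
$$\frac{s^2r^2}{4(r^2-1)}\,2ze^{1-2z}\le\frac{s^4}{4s^2-2}<1,$$
because $(s^2-2)^2<2$. Lemma A.2 and part 1 finish the proof. ∎

From now on, $D$ is large enough that $1.5\le s_D\le1.85$.

## Appendix B. Two Indistinguishable Manifolds

We prove Theorem 1(b). Adding noise cannot increase total variation, so we take $s=s_D+\varepsilon<2$. Put $\delta=\varepsilon/16$.

### B.1 Two Sets That Conceal the Origin

**Lemma B.1.** *There is $\gamma_1>0$ such that, for large $D$, there are a $2d$-dimensional subspace $E$ and disjoint sets $\mathcal C_0,\mathcal C_1\subset E^\perp\cap B(0,17)\setminus\{0\}$ with the following properties. The set $\mathcal C_0\cup\mathcal C_1\cup\{0\}$ is $(2+\delta)$-separated, it has at most $17^D$ points, and*
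$$\mathbb E\big[(1+\Theta_s(\mathcal C_i))^{-1}\big]\le e^{-\gamma_1D}\qquad(i=0,1).$$

*Proof.* Put $s_0=s_D+\varepsilon/4$. By (2.4), some packing has $\mathbb P[\Theta_{s_0}>1]>1/2$. By (A.2) and Markov's inequality, its part in $B(0,16)$ has $\mathbb P[\Theta_{s_0}>1/2]\ge1/3$.

*Freeing a subspace.* Fix a subspace $E'$ of dimension $2d+1$. Partition $E'\cap B(0,16)$ into $J=J(d,\varepsilon)$ cells of diameter at most $\delta$, and group the points by the cell containing their $E'$-component. One group has $\mathbb P[\Theta_{s_0}>1/(2J)]\ge1/(3J)$.

Let $v$ be the shortest $E'$-component in that group, and replace all its $E'$-components by $v$. Each point moves by at most $\delta$, and no norm increases. Each term of $\Theta_{s_0}$ is multiplied by at least $e^{-\delta\sqrt D|g_{E'}|}$. With $b=e^{-D^{2/3}}$ and $p=1/(16J)$, the new set $\mathcal C$ therefore satisfies
$$\mathbb P[\Theta_{s_0}(\mathcal C)>3b]\ge4p.$$
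It is orthogonal to a $2d$-dimensional subspace $E\subset E'\cap v^\perp$, and $\mathcal C\cup\{0\}$ is $(2-2\delta)$-separated.

*Splitting.* Let $\mathcal C_0\subset\mathcal C$ be minimal subject to $\mathbb P[\Theta_{s_0}(\mathcal C_0)>b]\ge p$. A single term exceeds $b$ with probability $o(1)$, by the Gaussian tail bound. Minimality thus gives $\mathbb P[\Theta_{s_0}(\mathcal C_0)>2b]\le2p$. It follows that $\mathcal C_1=\mathcal C\setminus\mathcal C_0$ also has $\mathbb P[\Theta_{s_0}(\mathcal C_1)>b]\ge p$.

*Amplifying.* Dilate both sets by $1+2\delta$. The separation becomes at least $2+\delta$, and the two probability bounds now hold at the ratio $s'=(1+2\delta)s_0\le s_D+\varepsilon/2$. Apply Lemma A.1 with $t=s/s'\in[1+\varepsilon/4,2]$ and threshold $e^{\gamma' D}$. For small $\gamma'>0$ we have $e^{t\gamma'D-(t-1)\beta^2/4}\le b$, and hence
$$\mathbb P[\Theta_s(\mathcal C_i)\le e^{\gamma'D}]\le p^{-1}e^{-(t-1)^2\beta^2/64}.$$
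Since $\beta^2\ge D/4$, the lemma follows. ∎

### B.2 Joining the Sheets

List the points of $\mathcal C_0\cup\mathcal C_1\cup\{0\}$ as $c_j$, $j\in\mathbb Z/N\mathbb Z$, with $c_0=0$. We first permute them cyclically without collisions.

Put $L_0=10^4$ and $n=D-2d$. Draw independent uniform points $w_j$ from the unit ball of $E^\perp$. Move all the points simultaneously along the polygons
$$c_{j-1}\ \to\ L_0c_{j-1}\ \to\ L_0w_j\ \to\ L_0c_j\ \to\ c_j.$$
On the first and last legs, distances remain at least $2+\delta$. On a middle leg, the difference of two moving points has the form $L_0[(1-t)(c-c')+t(w_i-w_j)]$, with $|c-c'|\ge2$. For $t\le1/4$, its norm is at least $L_0$.

For $t\ge1/4$, a norm below $3$ requires $w_i-w_j$ to lie within $12/L_0$ of the line $\mathbb R(c-c')$. Comparing the volume of a cylinder with that of the ball bounds this probability by $n(12/L_0)^{n-1}$. Since $17^{2D}n(12/L_0)^{n-1}\to0$, some choice of the $w_j$ avoids all these events.

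After a common smooth change of time, we have paths $\chi_j:[0,1]\to E^\perp$ from $c_{j-1}$ to $c_j$. They are constant near the endpoints, are $(2+\delta)$-separated at each time, and have $C^2$ norms bounded by an absolute constant. Extend $\chi_j$ by the value $c_j$ on $[1,5]$.

Write $E$ as an orthogonal sum of $d$ planes. In the first plane, choose smooth regular simple closed curves $\Sigma_0,\Sigma_1$ of period $5$. We require that they agree on $[-1,2]$ and pass through $0$ at time $3$ with perpendicular tangents. For example, take a circle and its image under a diffeomorphism that is supported near $0$ and rotates by a right angle at $0$.

For $j\ne0$, define $e(j)$ by $c_j\in\mathcal C_{e(j)}$. For $i\in\{0,1\}$, set $e(0)=i$ and define a smooth closed curve of period $5N$ by
$$\Gamma_i(5j+t)=\ell\,\Sigma_{e(j)}(t)+\chi_j(t),\qquad0\le t<5.$$
Here $\ell$ is a large constant. Let $\mathcal M_i$ be the product of $\Gamma_i$ with circles of radius $\ell$ through $0$ in the other $d-1$ planes.

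We now check the reach. Suppose that $|\Gamma_i(u)-\Gamma_i(u')|<2$, where $u=5j+t$ and $u'=5j'+t'$. We claim that $|u-u'|\le C/\ell$ modulo $5N$, with $C$ independent of $\ell$.

- If $t,t'\in[1,5)$, the $E^\perp$-components force $j=j'$. The claim follows because $\Sigma_{e(j)}$ is a smooth embedding.
- Otherwise, say $t\in[0,1)$. Then $\Sigma_{e(j)}(t)=\Sigma_{e(j')}(t)$, so $u'=u+5k+O(1/\ell)$ for an integer $k$. Unless $N$ divides $k$, the $E^\perp$-components differ by at least $2+\delta-C/\ell>2$.

We have $|\Gamma_i'|\ge\ell/C$ and $|\Gamma_i''|\le C\ell$. For the pairs just considered, Taylor's formula gives $|\Gamma_i(u')-\Gamma_i(u)|\ge\ell|u-u'|/C$ and
$$\operatorname{dist}\big(\Gamma_i(u')-\Gamma_i(u),\,\mathbb R\Gamma_i'(u)\big)\le\frac C\ell\,|\Gamma_i(u')-\Gamma_i(u)|^2.$$
For pairs at distance at least $2$, (2.1) is automatic. Thus, for large $\ell$, the curve $\Gamma_i$ is embedded, has reach at least $1$, and has curvature at most $C/\ell$.

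Nearest-point projection onto a product acts factor by factor, so $\mathcal M_i$ also has reach at least $1$. Its second fundamental form has norm at most $C/\ell\le\kappa$, and it lies in a ball whose radius does not depend on $D$. The two tangent spaces at $0$ have the required principal angle.

### B.3 The Distance Between the Two Laws

Let $H_i\subset E$ be the product of $\ell\Sigma_i([2,4])$ with the $d-1$ circles. Up to null sets, $\mathcal M_i$ is the disjoint union of $H_i$ and a set $\mathcal M_*$ that does not depend on $i$. For both values of $i$, the set $\mathcal M_*$ contains the disjoint translates $H_i+c$, $c\in\mathcal C_i$.

Let $I_*$ and $I_i$ be the convolutions of $\varphi_s$ with the volume measures of $\mathcal M_*$ and $H_i$. By the Cauchy–Schwarz inequality,
$$\big(\sqrt{I_*+I_i}-\sqrt{I_*}\big)^2(y)\le\frac{I_i(y)^2}{I_*(y)+I_i(y)}\le\int_{H_i}\frac{\varphi_s(y-x)^2\,dx}{\varphi_s(y-x)+\sum_{c\in\mathcal C_i}\varphi_s(y-x-c)}.$$
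The integral over $y$ of the right side is $\operatorname{vol}(H_i)\,\mathbb E[(1+\Theta_s(\mathcal C_i))^{-1}]\le Ce^{-\gamma_1D}$.

The data form a Poisson process of intensity $\rho(I_*+I_i)$. Poisson processes with intensities $I,I'$ have Hellinger affinity $\exp(-\frac12\|\sqrt I-\sqrt{I'}\|_2^2)$, so their total variation distance is at most $\|\sqrt I-\sqrt{I'}\|_2$. In our case this is at most $C\sqrt\rho\,e^{-\gamma_1D/2}$. Taking $\gamma=\gamma_1/3$ proves Theorem 1(b). ∎

## Appendix C. Analysis of the Estimator

### C.1 From Packings to Manifolds

For $p\in\mathcal M$, put
$$\Phi_p(y)=\sum_{q\in\mathcal Q,\ |q-p|\ge1/32}\varphi(y-q).$$

**Lemma C.1.** *There is $\gamma_0=\gamma_0(\varepsilon)>0$ such that, for large $D$, every $p\in\mathcal M$ and $Y\sim\varphi(\cdot-p)$,*
$$\mathbb P\big[\Phi_p(Y)>e^{-\gamma_0D}\varphi(Y-p)\big]\le e^{-\gamma_0D}.$$
*Consequently, $\int\min\{\Phi_p(y),\varphi(y-p)\}\,dy\le2e^{-\gamma_0D}$.*

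*Proof.* By (2.3), the vectors $q-p$ of norm at least $2$ form at most $CD^d$ packings. Apply Lemma A.1 to each at the ratio $s_D-\varepsilon/4$, with $b=1$ and $t=(s_D-\varepsilon/4)/s_1\ge1+\varepsilon/8$. The first probability in that lemma is at least $1/2$. So $\Theta_{s_1}$ is exponentially small outside an event of exponentially small probability.

There remain at most $CD^d$ vectors $c=q-p$ with $1/32\le|c|<2$. Each satisfies $\mathbb P[\vartheta_c>e^{-\beta^2|c|^2/4}]\le e^{-\beta^2|c|^2/32}$, where $\beta=\sqrt D/s_1$. A union bound completes the proof. ∎

We now fix the constants of Section 4. With $L=2R+4$, let
$$\gamma=\frac{\gamma_0}2,\quad a=\min\Big\{\frac h2,\frac1{64},\frac{\gamma_0}{20L}\Big\},\quad\lambda=\frac{a^2}K\Big(\frac a4\Big)^d,\quad\eta=\frac12\min\Big\{\frac\lambda{1+K},\frac12\Big\}.$$
Since $s_1\ge1$,
$$\varphi(y-x)\le e^{LD|x-x'|}\varphi(y-x')\qquad(|y|\le R+4,\ |x|,|x'|\le R).\tag{C.1}$$

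### C.2 The Output Is Stable

Let $\rho\Lambda$ be the intensity of the quadruples $(X,Y,Y',U)$, so that the first marginal of $\Lambda$ is $\mu$. Define
$$F(S)=\int f_S\,d\Lambda-\lambda|S|,\qquad\mathsf d(S,S')=|S\triangle S'|+\Lambda\{o_S\ne o_{S'}\}.$$
Then $\mathsf d$ is a metric. It is bounded by $2^T$, because $\mu(\mathcal M)\le K|G|$. Call $S$ *stable* if
$$F(S')-F(S)\le\eta\,\mathsf d(S',S)\qquad\text{for all }S'\subset G.$$

**Proposition C.2.** *If $\rho\ge80mT/\zeta^2$, then $\widehat S$ is stable with probability at least $1-2^{-D}$.*

Since $T=O(D)$, the required density is $O(D^4)$.

*Proof.* Condition on $S_{k-1}$, which is independent of batch $k$. The mean of $\widehat H_k(S)$ is
$$H_k(S)=F(S)-F(S_{k-1})-6k\zeta\,\mathsf d(S,S_{k-1}).$$
The summand in $\widehat H_k$ is bounded by $3$ and vanishes where the two decoders agree. Bernstein's inequality for Poisson sums gives
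$$\mathbb P\big[|\widehat H_k(S)-H_k(S)|>\zeta\,\mathsf d(S,S_{k-1})\big]\le2\exp\Big(-\frac{\rho\zeta^2}{20m}\mathsf d(S,S_{k-1})\Big)\le2e^{-4T|S\triangle S_{k-1}|}.$$
There is no error at $S=S_{k-1}$, and at most $2^{Tj}$ sets differ from $S_{k-1}$ in $j$ places. So no such deviation occurs in any round, except with probability at most $4me^{-3T}\le2^{-D}$.

Work on this event, and write $\mathsf d_k=\mathsf d(S_k,S_{k-1})$. Optimality of $S_k$, followed by the triangle inequality, gives for every $S$
$$F(S)-F(S_k)\le(6k+1)\zeta\,\mathsf d(S,S_{k-1})-(6k-1)\zeta\,\mathsf d_k\le(6k+1)\zeta\,\mathsf d(S,S_k)+2\zeta\,\mathsf d_k.\tag{C.2}$$
Use the first bound in round $k+1$ with $S=S_k$, and the second in round $k$ with $S=S_{k+1}$. This gives
$$(6k+5)\zeta\,\mathsf d_{k+1}\le F(S_{k+1})-F(S_k)\le(6k+1)\zeta\,\mathsf d_{k+1}+2\zeta\,\mathsf d_k.$$
Thus $\mathsf d_{k+1}\le\mathsf d_k/2$, and so $\mathsf d_m\le1/2$. Distinct sets are at distance at least $1$, hence $\mathsf d_m=0$. Since $(6m+1)\zeta\le\eta$, stability follows from (C.2) with $k=m$. ∎

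### C.3 Stable Sets Have No Defects

**Proposition C.3.** *For large $D$, every stable set $S$ satisfies $\operatorname{dist}_{\rm Haus}(S,\mathcal M)\le2a$.*

*Proof.* We repair all the defects of $S$ at once and compare scores.

Take a maximal $a$-separated subset of $\{x\in\mathcal M:\operatorname{dist}(x,S)>a\}$. Move each of its points by at most $a/10$ to a point of $G$. Call the resulting set $V$, and let $p_v\in\mathcal M$ be the point from which $v\in V$ came. Every point of $\mathcal M$ is within $1.1a$ of $S\cup V$.

For each $q\in\mathcal Q$, select a nearest point of $S\cup V$, and let $S'$ be the set of selected points. Distinct points of $S'$ are then within $2a$ of distinct points of $\mathcal Q$. If $c_x$ denotes a point of $S'$ nearest to $x\in\mathcal M$, then
$$|x-c_x|\le\operatorname{dist}(x,S\cup V)+2/D\le2a.\tag{C.3}$$
So $\operatorname{dist}_{\rm Haus}(S',\mathcal M)\le2a$, and it suffices to prove that $S=S'$.

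Write $n_+=|S'\setminus S|$, $n_-=|S\setminus S'|$ and $n=n_++n_-$. Define
$$\Omega=\{o_S\ne o_{S'}\},\qquad W=\{x\in\mathcal M:\operatorname{dist}(x,S\triangle S')\le1/2\}.$$
By (2.2), $\mu(W)\le Kn$.

Let $\psi(t)=\max(1-8t^2,-1)$. Given $(X,Y,U)=(x,y,u)$, the quantity $|Y'-c|^2-s_2^2$ differs from $|x-c|^2$ by $O(D^{-1/2})$ in mean absolute value. The expected score of an output $c$ is therefore $\psi(|x-c|)+o(1)$. The two scores agree outside $\Omega$, so we may use $\psi$ as the score at a total cost of $o(\Lambda(\Omega))$.

*Step 1: the repaired decoder is rarely far from the truth.* Suppose that $o_{S'}(y,u)=c$. If $|x-c|>1/4$, then $|c_x-c|>1/8$. By (2.2), (C.1) and (4.1),
$$\int_{|x-c|>1/4}\varphi(y-x)\,d\mu(x)\le Ce^{(2La-\gamma)D}\varphi(y-c).$$
Since $c$ is within $2a$ of $\mathcal M$, the integral over all of $\mathcal M$ is at least $K^{-1}a^de^{-3LaD}\varphi(y-c)$. The ratio of the two integrals is $o(1)$, because $5La<\gamma$.

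Let $\mathcal E_1$ be the part of $\Omega$ on which $S'$ outputs a point farther than $1/4$ from $x$. As $\Omega$ depends only on $(y,u)$, we get $\Lambda(\mathcal E_1)=o(\Lambda(\Omega))$.

*Step 2: the gain on $W$.* Fix $X=x$. The following all hold with probability $1-o(1)$:

- $|Y|\le R+4$ and $U\ge1/D$;
- $\Phi_x(Y)\le e^{-\gamma_0D}\varphi(Y-x)$;
- $|\langle Y-x,c-x\rangle|\le D^{-1/4}$ for each of the at most $CD^d$ points $c\in S'\cap B(x,1/16)$.

Points of $S'$ outside $B(x,1/16)$ correspond to points of $\mathcal Q$ at distance at least $1/32$ from $x$. Two uses of (C.1) give
$$\sum_{c'\in S',\ |c'-x|>1/16}\varphi(Y-c')\le e^{(4La-\gamma_0)D}\varphi(Y-c_x)\le Ue^{-\gamma D}\varphi(Y-c_x).$$
Hence the point $c\in S'$ nearest to $Y$ lies in $B(x,1/16)$ and passes the test (4.1). Moreover, $|c-x|^2\le|c_x-x|^2+4D^{-1/4}$.

By (C.3), the expected score of $S'$ at $x$ is at least $\psi(\operatorname{dist}(x,S\cup V))-o(1)$, and the leading term is positive. The expected score of $S$ is at most $\max\{0,\psi(\operatorname{dist}(x,S))\}$. So the gain is at least $-o(1)$ at every $x$.

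For $v\in S'\setminus S$, the sets $\mathcal M\cap B(p_v,a/4)$ are disjoint subsets of $W$. On them, $\operatorname{dist}(x,S)\ge3a/4$ and $\operatorname{dist}(x,V)\le a/2$, so the gain is at least $2a^2$. The total gain on $W$ is therefore at least $2\lambda n_+-o(n)$.

*Step 3: new points cause few harmful abstentions.* Let $\mathcal E_2$ be the event that $x\notin W$, that $S$ outputs a point within $1/2$ of $x$, and that $S'$ abstains. We show that $\Lambda(\mathcal E_2)=o(n)$. This is trivial if $S$ is empty.

Fix $|y|\le R+4$, let $c$ be the point of $S$ nearest to $y$, and put
$$I(y)=\int_{x\notin W,\ |x-c|\le1/2}\varphi(y-x)\,d\mu(x),\qquad w(y)=\sum_{v\in S'\setminus S}\frac{\varphi(y-v)}{\varphi(y-c)}.$$
If $I(y)>0$, then $c\in S'$. If also $w(y)<1$, then $c$ is the nearest point in $S'$ too, and the sum in (4.1) grows by at most $w(y)\varphi(y-c)$. Whether or not $w(y)<1$, the marks $u$ for which $S$ outputs and $S'$ abstains thus have measure at most $\min\{1,e^{\gamma D}w(y)\}$.

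We bound $I$ in two ways. For $x\notin W$ we have $c_x\in S$, so (C.1) gives $I(y)\le Ce^{2LaD}\varphi(y-c)$. Also, such an $x$ is at distance more than $1/4$ from $p_v$ for each $v\in S'\setminus S$. Rounding $x$ to $\mathcal Q$ gives $I(y)\le C\Phi_{p_v}(y)$. Combining these bounds with (C.1) and Lemma C.1,
$$\Lambda(\mathcal E_2)\le Ce^{(\gamma+3La)D}\sum_{v\in S'\setminus S}\int\min\{\Phi_{p_v}(y),\varphi(y-p_v)\}\,dy\le Cn\,e^{(\gamma+3La-\gamma_0)D}=o(n).$$

*Step 4: every other disagreement is a gain.* Consider a point of $\Omega\setminus(\mathcal E_1\cup\mathcal E_2)$ with $x\notin W$.

If $S'$ abstains, then $S$ outputs a point farther than $1/2$ from $x$. The gain is $1$.

If $S'$ outputs $c'$, then $|x-c'|\le1/4$. So its score is at least $1/2$, and $c'\in S$. The decoder of $S$ either abstains or outputs some $c\ne c'$. In the latter case $c\notin S'$, since otherwise both $c$ and $c'$ would be the nearest point of $S\cap S'$. Then $|x-c|>1/2$, and $c$ scores $-1$. Either way, the gain is at least $1/2$.

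*Conclusion.* On $\mathcal E_1\cup\mathcal E_2$, the loss is at most $2$. The size penalty changes by $\lambda(n_+-n_-)$. Adding the four steps gives
$$F(S')-F(S)\ge\lambda n+\tfrac12\Lambda(\Omega\cap\{x\notin W\})-o(\mathsf d(S,S')).$$
Since $\mathsf d(S,S')\le(1+K)n+\Lambda(\Omega\cap\{x\notin W\})$, the right side is at least $(2\eta-o(1))\,\mathsf d(S,S')$. All the error terms are uniform in $S$, so stability forces $S=S'$. ∎

As $2a\le h$, Propositions C.2 and C.3 give the Hausdorff bound in Theorem 1(a).

## Appendix D. Local PCA

We prove Theorem 3, taking $x_0=0$. By Lemma A.2 with $w=2$ and (A.4), there are $\xi,\gamma>0$ such that every packing satisfies
$$\sum_c\mathbb P[\,|c+Z|^2\le(1+\xi)s^2\,]\le e^{-\gamma D}.\tag{D.1}$$
Choose $r$ small, with $r^2<\xi s^2$. Call an observation *selected* if its norm is at most $\sqrt{s^2+r^2}$.

First consider clean points whose nearest point in $\mathcal Q$ has norm at least $2$. By (2.3) and (D.1), they contribute at most $C\rho D^de^{-\gamma D}=o(1)$ selected observations in expectation. The other clean points lie in a subset of $B(0,3)$ of volume at most $C$. For these, $|x+Z|^2-|x|^2\to s^2$ in probability, uniformly in $x$. So, with probability $1-o(1)$, every sample with $|x|\le r/2$ is selected and none with $|x|>2r$ is selected.

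Put $\nu=\rho r^d$. In the rest of the proof, $C$ depends only on $d$. Let $e_1,\dots,e_d$ be an orthonormal basis of $T_0\mathcal M$. Consider the $d+1$ balls of radius $r/(100\sqrt d)$ about $0$ and the points $\exp_0(re_k/4)$. For large $\nu$, with probability at least $1-h/2$, each of them contains at least $\nu/C$ clean points, and $B(0,2r)$ contains at most $C\nu$.

Decompose the centered matrix of selected observations into its tangential, normal and noise parts.

- For small $r$, a group consisting of one point from each ball has a centered sum of squares at least $r^2/C$ in every tangent direction. Such sums are superadditive over disjoint groups. So the tangential part has $d$th singular value at least $r\sqrt\nu/C$.
- By (2.1), the normal part has norm at most $Cr^2\sqrt\nu$.
- Before centering, the noise part is a submatrix of the noise matrix of all clean points in $B(0,2r)$. Given the clean points, that matrix is Gaussian with at most $C\nu$ columns. Its operator norm is at most $2s$ with probability $1-o(1)$.

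Wedin's theorem [20] now gives
$$\|P_0-\widehat P\|_F\le C\Big(r+\frac{s}{r\sqrt\nu}\Big).$$
Choosing first $r$ small and then $\rho_0$ large makes the right side at most $h$. ∎
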